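# Dimension thresholds for adaptive Gauss–Hermite quadrature in latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a latent variable model with $p$ items and $q$ factors is commonly computed by adaptive Gauss–Hermite quadrature, with $k$ nodes per factor on a grid oriented by a Cholesky factor. For fixed $q$, the known error rate does not depend on this orientation. We show that the orientation matters when $q$ grows with $p$. We fix $k$ and consider logistic and normal items under leverage and curvature conditions. Every orientation has vanishing relative error if $q=o(p^{1/2})$. In a bifactor model, the Cholesky grid fails for every $k\ge2$ throughout the range $p^{1/2}\ll q\ll p$. After a uniformly random rotation of the grid, the relative error vanishes in probability whenever $q=o(p^{k/(k+1)})$. For $k\ge 2$ we find the limiting error at this boundary and show that the exponent cannot be improved.

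## 1. Introduction

Questionnaires and educational tests often measure many traits, each with a modest number of items. In the generalized linear latent variable model of Moustaki and Knott [16], the responses $y_1,\dots,y_p$ are independent given a vector of factors $z\sim N(0,I_q)$, and $y_j$ has linear predictor $\eta_j=\alpha_{0j}+\alpha_j^Tz$. An individual contributes to the likelihood the integral
$$f=\int_{\mathbb R^q}g(y\mid z)\,h(z)\,dz,\tag{1.1}$$
where $g$ is the conditional density of the responses and $h$ is the standard normal density.

A standard way to evaluate (1.1) is adaptive Gauss–Hermite (AGH) quadrature (Naylor and Smith [17], Liu and Pierce [15]). A product grid with $k$ nodes per axis is centred at the posterior mode and scaled by a square root of the inverse Hessian. Schilling and Bock [19] recommended it for item factor analysis with many factors and few nodes per axis.

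Bianconcini [1] studied this rule, with the Cholesky square root, for fixed $q$ and increasing $p$. She related it to higher order Laplace approximations, with three further nodes gaining one power of $p$. Jin and Andersson [10] corrected the resulting rate to $p^{-\lceil k/3\rceil}$. Bilodeau, Stringer and Tang [2, 3] proved stochastic versions, also in fixed dimension.

For the Laplace method, growing dimension has been studied since Shun and McCullagh [20]. In our notation, Katsevich [11] justified the expansion of the integral for $q^2/p\to0$. Katsevich and Katsevich [12] expanded its logarithm with a remainder of order $q^{s+1}/p^{s}$, for any fixed $s$. We know of no corresponding theory for AGH. The issue is a natural one in factor models: the simulations of [1] have $q=p/2$.

We ask how many factors the $k$-node rule can handle, and whether the choice of square root affects the answer. For fixed $k\ge2$, logistic and normal items, and the conditions of Section 3.1, we obtain the following.

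| Square root | Relative error vanishes if | In a bifactor model with $q=o(p)$, it does not vanish if |
|---|---|---|
| Cholesky | $q\ll p^{1/2}$ | $q\gg p^{1/2}$ |
| Randomly rotated | $q\ll p^{k/(k+1)}$ | $q\gtrsim p^{k/(k+1)}$ |

Thus, in the worst case, no fixed number of nodes takes the Cholesky grid beyond the range of the ordinary Laplace approximation. On a rotated grid, each further node extends the range.

Several ingredients have precedents. Genz and Monahan [7] used random rotations to construct unbiased spherical–radial rules, and Jäckel [8] discussed different square roots and rotations for Gauss–Hermite grids. Our proof replaces normal coordinates by discrete ones, one at a time, in the spirit of the universality arguments of Carmona and Hu [5] and Chatterjee [6]. Klartag and Sodin [13] showed that random directions improve the rate in the central limit theorem. The sharp bound on the cubic Taylor term is of the kind used in [11].

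Section 2 defines the rotated rule, and Section 3 states the general results. Section 4 gives two examples, the first of which establishes sharpness. Section 5 concludes, and the proofs are in the appendices.

## 2. Adaptive quadrature and the choice of a square root

The items with $j\in\mathcal B$ are Bernoulli with logit link, so their cumulant function is $b(\eta)=\log(1+e^\eta)$. The other items, if any, are normal with mean $\eta_j$ and variance $\phi_j$. Fix the parameters and a response pattern $y$, and put
$$L(z)=-\log\{g(y\mid z)h(z)\},\qquad \hat z=\arg\min L,\qquad \Psi=\{\nabla^2L(\hat z)\}^{-1}=TT^T,$$
where $T$ is the lower triangular Cholesky factor.

Let $a_j=T^T\alpha_j$ and $\hat\eta_j=\alpha_{0j}+\alpha_j^T\hat z$. Let $r_j(t)$ be $b(\hat\eta_j+t)$ minus its second order Taylor polynomial at $t=0$. The nonquadratic part of $L$ is
$$V(w)=L(\hat z+Tw)-L(\hat z)-\tfrac12|w|^2=\sum_{j\in\mathcal B}r_j(a_j^Tw).\tag{2.1}$$

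Write $N$ for a standard normal variable and $G$ for a standard normal vector in $\mathbb R^q$. Let $X=(X_1,\dots,X_q)$ have independent coordinates, each taking the $k$ Gauss–Hermite nodes for the law of $N$ with probabilities equal to the weights. The law of $X_1$ is symmetric and has the same moments as $N$ up to order $2k-1$.

The square roots of $\Psi$ are the matrices $TU$ with $U$ orthogonal. Let $f_{\rm Lap}=(2\pi)^{q/2}\det(T)e^{-L(\hat z)}$ be the Laplace approximation. The integral and its AGH approximation based on $TU$ are
$$f=f_{\rm Lap}\,E\,e^{-V(G)},\qquad \tilde f_U=f_{\rm Lap}\,E\big[e^{-V(UX)}\mid U\big].\tag{2.2}$$
The rule studied in [1] is $\tilde f_I$. By the *rotated rule* we mean $\tilde f_U$ for a single draw of $U$ from Haar measure, independent of everything else. It has the same $k^q$ weights as $\tilde f_I$. Expectation over this draw is denoted by $E_U$.

## 3. Accuracy with a growing number of factors

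### 3.1. Conditions

We assume that, for some $K\ge1$,

- **(C1)** $\alpha_j^T\Psi\alpha_j\le Kq/p$ for every $j\in\mathcal B$;
- **(C2)** $\sum_{j\in\mathcal B}\alpha_j\alpha_j^T\preceq K\Psi^{-1}$;
- **(C3)** $\nabla^2L(z)\succeq K^{-1}\Psi^{-1}$ whenever $(z-\hat z)^T\Psi^{-1}(z-\hat z)\le p/K$.

The first condition bounds the leverage of each binary item. The other two prevent the information from degenerating at or near the mode. None refers to the square root.

**Proposition 3.1 (Sufficient conditions).** *Let $K_0\ge1$ and $q\le p$.*

*(a) Put $\Sigma=I+\sum_{j\notin\mathcal B}\alpha_j\alpha_j^T/\phi_j$. Suppose that $\sum_{j\in\mathcal B}\alpha_j\alpha_j^T\preceq K_0\Sigma$ and that $\alpha_j^T\Sigma^{-1}\alpha_j\le K_0q/p$ for $j\in\mathcal B$. Then (C1)–(C3) hold for every $y$, with $K=1+K_0$.*

*(b) Suppose that all items are binary, that $|\alpha_{0j}|+|\alpha_j|\le K_0$, and that*
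$$K_0^{-1}(p/q)I\preceq\sum_{j\in\mathcal S}\alpha_j\alpha_j^T\preceq K_0(p/q)I$$
*for every set $\mathcal S$ of at least $(1-1/K_0)p$ items. If $y$ is drawn from the model, then for each $A>0$ conditions (C1)–(C3) hold with probability at least $1-4/A^2$, with $K$ depending only on $K_0$ and $A$.*

For example, (b) applies with probability tending to one when the intercepts are bounded, the loadings are independent and uniform on the unit sphere, and $q/p\to0$.

### 3.2. Asymptotic behavior of the approximation

Put
$$\delta=q/p,\qquad \varepsilon=q^2/p.$$
In the next three propositions, (C1)–(C3) are assumed, and the positive constants $c,C$ depend only on $k$ and $K$.

**Proposition 3.2 (Arbitrary orientation).** *If $k\ge1$ and $\varepsilon\le c$, then $|\tilde f_U/f-1|\le C\varepsilon$ for every orthogonal $U$.*

**Proposition 3.3 (Random orientation).** *If $k\ge1$ and $\delta\le c$, then*
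$$E_U\Big|\frac{\tilde f_U}{f}-1\Big|\le\exp\Big\{Cq^{1-k}\big(\varepsilon^{\lceil k/3\rceil}+\varepsilon^{k}\big)\Big\}-1.\tag{3.1}$$
*In particular, the left side tends to zero whenever $q^{k+1}/p^k\to0$.*

For fixed $q$, (3.1) gives the known rate $p^{-\lceil k/3\rceil}$. Its two terms cross at $q=p^{1/2}$. While the bound is small, its order is $q/p+q^3/p^2$ for two nodes and $1/p+q^4/p^3$ for three.

Beyond $q=p^{1/2}$, the error is governed by one posterior moment,
$$\tau=\frac12\Big\{\frac1qE\big[(z-\hat z)^T\Psi^{-1}(z-\hat z)\mid y\big]-1\Big\}.$$
It compares the posterior spread about the mode with the spread predicted by the Hessian.

**Proposition 3.4 (Leading term).** *Let $k\ge2$, $\delta\le c$ and $\varepsilon\ge C$, and put $\vartheta=\delta^{1/8}+\varepsilon^{-1/4}$. Then $|\tau|\le C\delta$ and*
$$E_U\Big|e^{q\tau^k}\,\frac{\tilde f_U}{f}-1\Big|\le\exp\big(C\vartheta\, q\delta^k\big)-1.\tag{3.2}$$
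*In particular, if $q^2/p\to\infty$ and $q^{k+1}/p^k$ stays bounded, then*
$$\log(\tilde f_U/f)=-q\tau^k+o_P(q^{k+1}/p^k).$$

### 3.3. Comparison with higher order Laplace approximations

In fixed dimension, $k$ nodes have the error rate of the Laplace expansion with remainder $p^{-\lceil k/3\rceil}$. Once $q\ge p^{1/2}$, the rotated rule instead has error bound $q^{k+1}/p^k$. In [12], under different regularity conditions, this is the remainder after $k-1$ correction terms, which involve derivatives up to order $2k$. The rotated rule uses no derivative beyond the Hessian.

The following heuristic, which the proofs do not use, explains the role of the orientation. Skewness moves the posterior mean of $w$ away from the mode by a vector $\mu$ of length up to order $\sqrt\varepsilon$. If $\mu$ lies along a grid axis and $\varepsilon$ is large, then $k$ nodes cannot reach the posterior mass on that axis. After a random rotation, each coordinate $\mu_i$ has order $\sqrt\delta$. The error on axis $i$ then has order $\mu_i^{2k}$, and the total has order $q\delta^k$.

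## 4. Two examples

### 4.1. A bifactor model

Take a general factor $z_0$, listed first, and group factors $z_1,\dots,z_d$. Group $i$ has three sets of $m$ items:

- binary items with predictor $z_0+z_i$;
- normal items with mean $z_0+z_i$ and unit variance;
- normal items with mean $z_0-z_i$ and unit variance.

Thus $q=d+1$ and $p=3md$. Proposition 3.1(a) applies with $K_0=3$ and $\Sigma=\mathrm{diag}(1+2md,1+2m,\dots,1+2m)$, so (C1)–(C3) hold for every response pattern.

**Proposition 4.1 (Sharpness).** *Fix $k\ge2$ and draw $(z,y)$ from this model. Let $m\to\infty$ and $d/m\to\infty$, that is, $p^{1/2}\ll q\ll p$. There are continuous functions $c_k$ and $c_*$, both nonzero almost everywhere, with the following properties.*

*(a) The Cholesky rule satisfies*
$$\log(\tilde f_I/f)=-\{c_k(z_0)+o_P(1)\}\,d/m,$$
*so $|\log(\tilde f_I/f)|\to\infty$ in probability. Moreover, $c_k\ge0$ for $k\ge3$, and $c_k=c_4$ for all $k\ge4$.*

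*(b) If $d/m^k\to\lambda<\infty$, the rotated rule satisfies*
$$\tilde f_U/f=\exp\{-\lambda\, c_*(z_0)^k\}+o_P(1).$$

*(c) The ratio $\tilde f_U/f$ tends to one in probability if and only if $q=o(p^{k/(k+1)})$.*

The functions are given in (C.4). In this model, increasing $k$ beyond four leaves the leading error of the Cholesky rule unchanged.

### 4.2. Three nodes and a fixed number of factors

Rotation can also help in low dimension. Fix $q$, let $k=3$, and assume (C1)–(C3). Let $V_3$ and $V_4$ be the cubic and quartic Taylor terms of $V$. In both expectations in (2.2), $e^{-V}$ can be replaced by $1-V_3-V_4+V_3^2/2$ with error $O(p^{-3/2})$.

Among monomials of degree at most six, the product rule is inexact only for $x_i^6$, where it returns $9$ instead of $15$. Hence, with $u_i$ the columns of $U$,
$$\tilde f_U/f-1=-\tfrac12\sum_{i=1}^qV_3(u_i)^2+O(p^{-3/2}).$$

Suppose that each item loads on one factor only, so that $V_3(w)=\sum_i\rho_iw_i^3$. The sum above equals $\sum_i\rho_i^2$ for the Cholesky rule. A coordinate of a uniform unit vector has sixth moment $15/\{q(q+2)(q+4)\}$, and the cross terms vanish by symmetry. Rotation therefore multiplies the mean leading error by
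$$\frac{15}{(q+2)(q+4)}.$$
This is $3/7$ for three factors, $5/21$ for five and $1/8$ for eight.

## 5. Conclusions

For fixed $k\ge2$, logistic and normal items, and conditions (C1)–(C3), the worst-case dimension threshold of AGH is $p^{1/2}$ with the Cholesky factor and $p^{k/(k+1)}$ with a randomly rotated one. The fixed-dimensional correspondence between three nodes and one Laplace order describes neither threshold.

The results concern the likelihood at a given parameter value. We have not derived rates for its maximizer, nor shown that the dependence on $q$ in the first term of (3.1) is optimal. The grid still has $k^q$ points. Rotation can also destroy a factorization of the sum that special loading patterns allow, so its natural use is in models where the full grid is evaluated anyway.

## Appendix A: Preliminary bounds

In Appendices A and B, (C1)–(C3) hold and $\delta$ is at most a sufficiently small constant. We write $\|\cdot\|_\nu$ for the $L^\nu$ norm, $\partial_\xi$ for the derivative along $\xi$, and $\gamma$ for the law of $G$. Constants depend on $k$, $K$, and any fixed order of moment or derivative involved. Note that $\varepsilon=q\delta=p\delta^2\ge\delta\ge1/p$.

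We use four standard facts.

- **(F1)** For a polynomial $P$, $\|P(G)\|_\nu\le C\|P(G)\|_2$, where $C$ depends only on $\nu$ and the degree [9].
- **(F2)** Let $\pi\propto e^{-\ell}$ with $\nabla^2\ell\succeq\lambda I$. Then $\mathrm{KL}(\pi'\|\pi)\le(2\lambda)^{-1}E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2$. Under $\pi$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\lambda t^2/2}$ [14]. If $w^*$ is the mode, integration by parts gives $\lambda E_\pi|w-w^*|^2\le E_\pi(w-w^*)^T\nabla\ell=\dim w$.
- **(F3)** The deviation bound $2e^{-ct^2}$ holds for 1-Lipschitz functions on a sphere of radius at most $2\sqrt q$ in $\mathbb R^q$, and for convex 1-Lipschitz functions of independent bounded variables. It also bounds $P(||x|-\sqrt q|>t)$ when $x$ has independent centred sub-Gaussian coordinates of variance one [14, 21].
- **(F4)** Let $Y$ be a function of independent variables, and let $Y^{(i)}$ be its value after resampling the $i$th one. Let $Y_+$ be the expectation of $\sum_i(Y-Y^{(i)})_+^2$ over the resampled variables. Then $Ee^{Y-EY}\le Ee^{2Y_+}$. This is a case of [4, Theorem 2].

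### A.1. Derivatives of $V$

With $R=(p/K)^{1/2}$, the conditions read
$$|a_j|^2\le K\delta,\qquad \sum_ja_ja_j^T\preceq KI,\qquad I+\nabla^2V(w)\succeq K^{-1}I\quad(|w|\le R).$$
Each $r_j$ vanishes at zero together with its first two derivatives. Its derivatives of order two and higher are bounded, uniformly in $j$.

Put $t_j=a_j^Tw$ and $\Phi(w)=\{\sum_j\min(t_j^2,t_j^4)\}^{1/2}$. We have $\sum_jt_j^2\le K|w|^2$, and $|\sum_jc_ja_j|^2\le K\sum_jc_j^2$ for any numbers $c_j$. Hence $\Phi$ is $C$-Lipschitz. Taylor's theorem applied to each $r_j$ gives $|V-V_3|\le C\sum_jt_j^4$ and
$$|\nabla V|+|\nabla^2V\,w|\le C\Phi,\qquad |w^T\nabla V-3V|\le C\Phi^2,\tag{A.1}$$
$$|\nabla\Delta V|\le C\sqrt\varepsilon,\qquad |w^T\nabla\Delta V-\Delta V|\le C\delta|w|^2.\tag{A.2}$$

For every fixed $w$, we also have
$$\|\nabla^2V(w)\|_{\rm F}^2\le C\delta|w|^2,\qquad \|\partial_G^mV(w)\|_2\le C\varepsilon^{(m-2)/2}\quad(m\ge3).\tag{A.3}$$
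Indeed, the squared Frobenius norm is at most $\sum_jr_j''(t_j)^2\sum_i(a_i^Ta_j)^2\le C\delta\sum_jt_j^2$. For $m\ge4$, the triangle inequality gives the bound $Cp\delta^{m/2}$, which suffices. For $m=3$, put $c_j=r_j'''(t_j)$. Then
$$E\Big\{\sum_jc_j(a_j^TG)^3\Big\}^2=6\sum_{i,j}c_ic_j(a_i^Ta_j)^3+9\Big|\sum_jc_j|a_j|^2a_j\Big|^2\le C\delta q+Cp\delta^2.$$

### A.2. Modification far from the mode

Fix a smooth convex function $\chi$ that vanishes on $(-\infty,1/4]$ and has derivative $1/2$ on $[1,\infty)$. Define
$$\psi(w)=R^2\chi(|w|^2/R^2),\qquad W=V+\psi,\qquad F=e^{-W},\qquad Z=EF(G).$$
The function $\psi$ is convex, and its Hessian is $I$ for $|w|\ge R$. Since $L$ is convex,
$$K^{-1}I\preceq I+\nabla^2W\preceq CI\quad\text{on }\mathbb R^q.\tag{A.4}$$
For $m\ge0$,
$$|\partial^m_\xi\psi(w)|\le C|\xi|^m(1+|w|^2)\,1\{|w|\ge R/2\}.\tag{A.5}$$
As $V_3$ is odd, $|EW(G)|\le C\varepsilon$. Jensen's inequality gives
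$$Z\ge e^{-C\varepsilon}.\tag{A.6}$$

All nodes lie in the ball $|w|<R/2$, so replacing $V$ by $W$ leaves $\tilde f_U$ unchanged. Outside this ball, (C3) and convexity give $|w|^2/2+V(w)\ge R|w|/(4K)$. Using $|w|\ge q^{-1/2}\sum_i|w_i|$, we obtain
$$E\big[(1+|G|^2)e^{-V(G)};\,|G|\ge R/2\big]\le Ce^{-cp}\int e^{-R|w|/(8K)}dw\le Ce^{-cp}\Big(\frac{16K\sqrt q}{R}\Big)^q\le Ce^{-cp}.$$

Let $\pi=Z^{-1}F\gamma$. By (F2), $E_\pi|w|^2\le Kq$. Together with (A.6) and $\varepsilon=p\delta^2$, the last display yields
$$f=f_{\rm Lap}Z\{1+O(e^{-cp})\},\qquad 2q\tau=E_\pi|w|^2-q+O(e^{-cp}).\tag{A.7}$$
These errors are absorbed by all the bounds claimed in Section 3.2. We may therefore work with $F$ and $Z$.

### A.3. Replacing one coordinate

**Lemma A.1.** *There is an even function $\kappa$ with*
$$|\kappa(s)|\le C(1+|s|)^{-2k},\qquad E\kappa(N)=-k!/(2k)!,$$
*such that $Eu(X_1)-Eu(N)=E[\kappa(N)u^{(2k)}(N)]$ for every $u\in C^{2k}(\mathbb R)$ with $E|u^{(2k)}(N)|<\infty$.*

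*Proof.* Let $\varphi$ be the density of $N$. Taylor's formula with integral remainder, and the matching of moments, give the identity with the Peano kernel
$$\kappa(s)\varphi(s)=\frac{E(X_1-|s|)_+^{2k-1}-E(N-|s|)_+^{2k-1}}{(2k-1)!}.$$
The first expectation is bounded and has compact support. The second equals $\varphi(s)\int_0^\infty t^{2k-1}e^{-|s|t-t^2/2}dt$. This proves the bound on $\kappa$.

For its mean, take $u$ to be the square of the monic Hermite polynomial of degree $k$. Then $Eu(X_1)=0$ and $Eu(N)=k!$. ∎

For $0\le l\le q$, let $J$ be a uniformly random subset of $\{1,\dots,q\}$ of size $l$. Given $J$, let $x$ have independent coordinates, distributed as $N$ on $J$ and as $X_1$ elsewhere. With $U$ Haar distributed and independent of $(J,x)$, put
$$w=Ux,\qquad \xi_i=\sqrt q\,Ue_i,\qquad Z_l=E[F(w)\mid U].$$
Then $Z_q=Z$ and $Z_0=\tilde f_U/f_{\rm Lap}$.

Deleting a random element of $J$ gives a uniform subset of size $l-1$. Lemma A.1 therefore gives, for $l\ge1$,
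$$Z_{l-1}-Z_l=q^{-k}E[F(w)S\mid U],\qquad S=\frac1l\sum_{i\in J}\kappa(x_i)B_i,\qquad B_i=\frac{\partial_{\xi_i}^{2k}F(w)}{F(w)}.\tag{A.8}$$
Integrability follows from (A.4). Suppressing $i$, write $D_m=\partial_{\xi_i}^mW(w)$. Then $B_i$ is a fixed linear combination of products $D_{m_1}\cdots D_{m_s}$ with positive indices summing to $2k$.

The classical remainder formula for Gauss quadrature shows that no even moment of $X_1$ exceeds that of $N$. Chernoff's bound then gives
$$P(|x|^2\ge sq)\le e^{-q\mathcal I(s)/2}\quad(s\ge1),\qquad \mathcal I(s)=s-1-\log s.\tag{A.9}$$

### A.4. An exponential moment

**Lemma A.2.** *Let $\beta=1+1/(2K)$. Then $Z\le e^{C\varepsilon}$, and $EF(w)^\beta\le Ce^{C\varepsilon}$ for $1\le l\le q$.*

*Proof.* Let $0<s\le\beta$. By (A.4), the law proportional to $F(\sqrt s\,\cdot)^\beta\gamma$ satisfies (F2) with $\lambda=1-\beta^2(1-1/K)>0$. Taking $\pi'=\gamma$ in (F2), and using (A.1) and (A.5), we get
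$$\log EF(\sqrt sG)^\beta\le\beta|EW(\sqrt sG)|+CE|\nabla W(\sqrt sG)|^2\le C\varepsilon.\tag{A.10}$$
The case $s=1$ bounds $Z$.

We next pass from normal laws to spheres. Let $\mathcal F>0$ satisfy $\|\nabla^2\log\mathcal F\|\le C$. For a unit vector $\omega$ and $|t|\le1$, the arithmetic–geometric mean inequality gives
$$\mathcal F(\rho\omega)\le C\{\mathcal F((\rho+t)\omega)+\mathcal F((\rho-t)\omega)\}.$$
Take $\rho=\sqrt{sq}$ for any $s>0$. Average over uniform $\omega$ and over $0\le t\le\min(1,\sqrt s)/2$. The density of $|G|$ is bounded below on $[\sqrt q-\frac12,\sqrt q+\frac12]$, uniformly in $q$. Hence
$$E\mathcal F(\sqrt{sq}\,\omega)\le C\max(1,\sqrt s)\,E\mathcal F(\sqrt sG).$$

For $s\le\beta$, choose $\mathcal F=F^\beta$, which gives $EF(\sqrt{sq}\,\omega)^\beta\le Ce^{C\varepsilon}$.

For $s>\beta$, choose $\mathcal F(w)=F(w)^\beta\exp\{-(1/\beta-1/s)|w|^2/2\}$. Then $E\mathcal F(\sqrt sG)=(\beta/s)^{q/2}EF(\sqrt\beta G)^\beta$, and so
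$$EF(\sqrt{sq}\,\omega)^\beta\le C\sqrt s\,e^{C\varepsilon}e^{q\mathcal I(s/\beta)/2}\le C\sqrt s\,e^{C\varepsilon}e^{q\mathcal I(s)/(2\beta)}.$$
The last step uses $\mathcal I(s/\beta)\le\mathcal I(s)/\beta$, which follows by comparing derivatives on $s\ge\beta$.

Finally, given $x$, the vector $w$ is uniform on the sphere with $s=|x|^2/q$. By (A.9), the variable $Y=\frac q2\mathcal I(s)1\{s>1\}$ satisfies $P(Y>t)\le e^{-t}$. Also $\sqrt s\le C(1+Y)$. Since $\beta>1$, we have $E(1+Y)e^{Y/\beta}\le C$, which completes the proof. ∎

## Appendix B: Proofs of the error bounds

### B.1. Proof of Proposition 3.2

The bounds on the $a_j$ are invariant under rotation, so take $U=I$. By (A.6) and Lemma A.2, $|\log Z|\le C\varepsilon$. By symmetry, $|EV(X)|\le C\varepsilon$. In view of Jensen's inequality, it remains to show that $Ee^{Y-EY}\le e^{C\varepsilon}$ for $Y=-V(X)$.

Along each coordinate axis, $|\partial_i^3V|\le C\sum_j|a_{ji}|^3\le C\sqrt\delta$. Taylor's theorem, (A.1) and (A.3) then give, in the notation of (F4),
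$$Y_+\le C\{|\nabla V(X)|^2+\|\nabla^2V(X)\|_{\rm F}^2+q\delta\}\le C\{\mathcal N(X)^4+\varepsilon\},$$
where $\mathcal N(w)=(\sum_jt_j^4)^{1/4}$.

The seminorm $\mathcal N$ satisfies $\mathcal N(w)\le C\delta^{1/4}|w|$ and $E\mathcal N(X)\le C\varepsilon^{1/4}$. By (F3), $\zeta=\delta^{-1/4}\{\mathcal N(X)-E\mathcal N(X)\}_+$ is sub-Gaussian. Also $\zeta\le C\sqrt q$. Thus
$$Y_+\le C(\varepsilon+\delta\zeta^4)\le C\varepsilon(1+\zeta^2).$$
For small $\varepsilon$ this gives $Ee^{2Y_+}\le e^{C\varepsilon}$, and (F4) completes the proof. ∎

### B.2. Proof of Proposition 3.3 when $\varepsilon\le1$

A superscript minus denotes evaluation at $-w$, with $\xi_i$ unchanged. Put $o_m=\max(1,m-2)$. The next lemma holds for all values of $\varepsilon$.

**Lemma B.1.** *For $0\le m\le2k$ and $\nu\ge2$, conditionally on $J$,*
$$\|D_m\|_\nu\le C\varepsilon^{o_m/2}(1+\sqrt\varepsilon),\qquad \|D_m^--(-1)^{m+o_m}D_m\|_\nu\le C\varepsilon^{(o_m+1)/2}.$$

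*Proof.* Let $v$ be $\xi_i$ or one of the vectors $w+t\xi_i$, $t=0,1,2,3$. Its law is rotation invariant, and each $L^\nu$ norm of $|v|$ is $O(\sqrt q)$. Polar coordinates and (F1) give $\|P(v)\|_\nu\le C\|P(G)\|_2$ for homogeneous polynomials $P$. In particular, $a_j^Tw$ and $a_j^T\xi_i$ have norms $O(\sqrt\delta)$.

By (A.3), $\|V_3(w+t\xi_i)\|_\nu\le C\sqrt\varepsilon$ at these four values of $t$. Interpolation gives $\|\partial_{\xi_i}^mV_3(w)\|_\nu\le C\sqrt\varepsilon$ for $m\le3$. This term has parity $(-1)^{m+1}$ in $w$. It differs from $\partial_{\xi_i}^mV(w)$ by at most $C\sum_j|t_j|^{4-m}|a_j^T\xi_i|^m$, whose norm is $O(p\delta^2)=O(\varepsilon)$.

For $m\ge4$, the term $\partial_{\xi_i}^mV(0)$ does not depend on $w$ and has norm $O(\varepsilon^{(m-2)/2})$. It differs from $\partial_{\xi_i}^mV(w)$ by a term of norm $O(p\delta^{(m+1)/2})=O(\varepsilon^{(m-1)/2})$.

The contribution of $\psi$ has norm $O(e^{-cp})$, by (A.5) and (A.9). ∎

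Let $\varepsilon\le1$. Consider a product $\Pi=D_{m_1}\cdots D_{m_s}$ occurring in $B_i$, and put $o=o_{m_1}+\dots+o_{m_s}$. Then $o\ge2k/3$ and $\|\Pi\|_\nu\le C\varepsilon^{o/2}$.

If $o$ is even, then $o/2\ge\lceil k/3\rceil$. Hölder's inequality and Lemma A.2 give $E|\kappa(x_i)F\Pi|\le C\varepsilon^{\lceil k/3\rceil}$.

If $o$ is odd, Lemma B.1 gives $\|\Pi+\Pi^-\|_\nu\le C\varepsilon^{(o+1)/2}$. Since $x$ is symmetric and $\kappa$ is even,
$$2E[\kappa(x_i)F\Pi\mid U,J]=E\big[\kappa(x_i)\{F(\Pi+\Pi^-)+(F^--F)\Pi^-\}\mid U,J\big].$$
Moreover, $|F^--F|\le(F+F^-)|D_0^--D_0|$. The right side of the display therefore has $L^1$ norm at most $C\varepsilon^{(o+1)/2}$, and $(o+1)/2\ge\lceil k/3\rceil$.

Summing (A.8) over $l$ gives $E|Z_0-Z|\le Cq^{1-k}\varepsilon^{\lceil k/3\rceil}$. Since $Z\ge c$, (3.1) follows. ∎

### B.3. Proof of Proposition 3.3 when $\varepsilon\ge1$

For $k=1$ we have $Z_0=1$, and the claim follows from (A.6). Let $k\ge2$, so that the coordinates of $x$ have variance one. Note that $q\ge1/\delta$ is large.

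Put $\bar\kappa=l^{-1}\sum_{i\in J}\kappa(x_i)$. For a constant $M$, let $\mathcal G_0$ be the event
$$\big||w|-\sqrt q\big|\le M\sqrt\varepsilon,\quad \Phi(w)\le M\sqrt\varepsilon,\quad |\Delta V(w)|\le M\varepsilon,\quad |\bar\kappa-E\kappa(N)|\le M\sqrt{\varepsilon/l}.$$
Let $\mathcal G=\mathcal G_0\cap\{|V(w)|\le M\varepsilon\}$. Once $M$ is fixed, we take $\delta$ so small that $\sqrt q/2\le|w|\le2\sqrt q<R/2$ on $\mathcal G_0$. Then $W=V$ near $w$ on that event.

**Lemma B.2.** *The constant $M$ can be chosen so that, for $1\le l\le q$,*
$$E\big[F(w)(|S|+\varepsilon^k);\,\mathcal G^c\big]\le Ce^{-\varepsilon/2}Z.$$

*Proof.* On a sphere of radius at most $2\sqrt q$, the mean of $\Phi$ is $O(\sqrt\varepsilon)$. The mean of $\Delta V=\sum_jr_j''(t_j)|a_j|^2$ is $O(\varepsilon)$, because the linear part of $r_j''$ averages to zero. The Lipschitz constants of these two functions are $O(1)$ and $O(\sqrt\varepsilon)$.

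By (F3) and Hoeffding's inequality, $P(\mathcal G_0^c)\le Ce^{-cM^2\varepsilon}$ for large $M$. Here $c$ and $C$ do not depend on $M$.

Put $\beta'=(1+\beta)/2$. Hölder's inequality and Lemma A.2 give $\|F1_{\mathcal G_0^c}\|_{\beta'}\le Ce^{(C-cM^2)\varepsilon}$. On $\mathcal G_0\setminus\mathcal G$, either $F\le e^{-M\varepsilon}$ or $F^{\beta'}\le F^\beta e^{-(\beta-\beta')M\varepsilon}$. By (A.6), a large $M$ therefore ensures $\|F1_{\mathcal G^c}\|_{\beta'}\le Ce^{-\varepsilon}Z$.

Lemma B.1 gives $\|S\|_\nu\le C\varepsilon^{2k}$. Another application of Hölder's inequality proves the claim. ∎

Let $E'$ and $\|\cdot\|_\nu'$ denote expectation and norm given $(J,x,w)$. The event $\mathcal G$ is determined by these variables. Given them, $U$ maps $x$ to $w$ and acts as a uniformly random isometry from $x^\perp$ to $w^\perp$.

**Lemma B.3.** *Let $P$ be a homogeneous polynomial of degree $m$, whose coefficients may depend on $w$. On $\mathcal G$, for $\nu\ge2$,*
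$$\|P(\xi_i)\|'_\nu\le C(1+|x_i|)^m\|P(G)\|_2,$$
*where $w$ is held fixed on the right.*

*Proof.* We have $\xi_i=\zeta w/|w|+(q-\zeta^2)^{1/2}\omega$, where $\omega$ is uniform on the unit sphere of $w^\perp$ and $|\zeta|=\sqrt q|x_i|/|x|\le2|x_i|$.

For $v\in w^\perp$, write $P(\zeta w/|w|+v)=\sum_{s=0}^m\zeta^{m-s}P_s(v)$, with $P_s$ homogeneous of degree $s$. Let $G^\perp$ be the projection of $G$ on $w^\perp$. Conditioning on $G^\perp$ and using the equivalence of norms on univariate polynomials of degree at most $m$ gives $\|P_s(G^\perp)\|_\nu\le C\|P(G)\|_\nu$.

Polar coordinates give $\|P_s(\sqrt q\,\omega)\|_\nu\le C\|P_s(G^\perp)\|_\nu$. Now apply (F1). ∎

Since $|\xi_i|^2=q$, the difference $D_2-\Delta V$ is the quadratic form in $\xi_i$ of the traceless part of $\nabla^2V$. Lemma B.3, (A.1) and (A.3) give, on $\mathcal G$,
$$\|D_1\|'_\nu\le C(1+|x_i|)\sqrt\varepsilon,\qquad \|D_2-\Delta V\|'_\nu\le C(1+|x_i|)^2\sqrt\varepsilon,\tag{B.1}$$
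$$\|D_m\|_\nu'\le C(1+|x_i|)^m\varepsilon^{(m-2)/2}\qquad(m\ge3).\tag{B.2}$$
Hence $E'|B_i|\le C(1+|x_i|)^{2k}\varepsilon^k$. The decay of $\kappa$ cancels the factor involving $x_i$, so $E'|S|\le C\varepsilon^k$ on $\mathcal G$.

By (A.8) and Lemma B.2,
$$E|Z_{l-1}-Z_l|\le C\delta^k(EZ_l+Z).$$
The numbers $u_l=1+E|Z_l/Z-1|$ thus satisfy $u_q=1$ and $u_{l-1}\le(1+C\delta^k)u_l$. So $u_0\le e^{Cq\delta^k}$. Since $q\delta^k=q^{1-k}\varepsilon^k$, this proves (3.1). ∎

### B.4. Proof of Proposition 3.4

Put $Q=|\nabla W|^2-\Delta W$. We show that $S$ is close to $-(Q/2)^k$ and that $Q$ is close to $2q\tau$.

*Step 1: averaging over the axes.* Define
$$\mathcal H(s,t)=\frac{d^{2k}}{du^{2k}}e^{-su-tu^2/2}\Big|_{u=0}.$$
The terms of $B_i$ that involve only $D_1$ and $D_2$ sum to $\mathcal H(D_1,D_2)$. Work on $\mathcal G$ and put $v=\sqrt q\,U^T\nabla V(w)$, so that $D_1=v_i$. By (B.1) and (B.2),
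$$|\kappa(x_i)|\,E'|B_i-\mathcal H(v_i,\Delta V)|\le C\varepsilon^{k-1/2}.$$

The vector $v$ has length $\sqrt q|\nabla V|$. Its component along $x$ has length $\sqrt q|w^T\nabla V|/|w|$, which is at most $C\varepsilon$ by (A.1). Its remaining component has uniform direction in $x^\perp$.

Represent that direction by the projection on $x^\perp$ of a standard normal vector $\Gamma$, independent of $(J,x,w)$. Then $v'=|\nabla V|\Gamma$ satisfies $E'|v-v'|^2\le C\varepsilon^2$. We also have
$$|\mathcal H(v_i,\Delta V)-\mathcal H(v_i',\Delta V)|\le C|v_i-v_i'|(|v_i|+|v_i'|+\sqrt\varepsilon)^{2k-1}.$$
By Cauchy–Schwarz, (B.1) and the decay of $\kappa$, replacing $v$ by $v'$ changes $l^{-1}\sum_{i\in J}\kappa(x_i)\mathcal H(v_i,\Delta V)$ by at most $C\varepsilon^k\sqrt{\varepsilon/l}$ in conditional $L^1$ norm.

After this replacement the summands are conditionally independent, with standard deviations $O(\varepsilon^k)$. Their means follow from
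$$E'\mathcal H(v_i',\Delta V)=\frac{d^{2k}}{du^{2k}}e^{Qu^2/2}\Big|_{u=0}=\frac{(2k)!}{k!}\Big(\frac Q2\Big)^k.$$
Using the bound on $\bar\kappa$ in the definition of $\mathcal G_0$, we conclude that
$$E'|S+(Q/2)^k|\le C\varepsilon^k\big(\varepsilon^{-1/2}+\sqrt{\varepsilon/l}\big)\quad\text{on }\mathcal G.\tag{B.3}$$

*Step 2: concentration of $Q$ under $\pi$.* Since $QF=\Delta F$, Gaussian integration by parts and (A.7) give
$$E_\pi Q=E_\pi|w|^2-q=2q\tau+O(e^{-cp}).$$
The function $|\nabla W|$ is $C$-Lipschitz. The function $\Delta W$ is $C\sqrt\varepsilon$-Lipschitz, by (A.2) and the bound $|\nabla\Delta\psi|\le Cq/R$.

Lemma B.2 with $l=q$ shows that, for large $\varepsilon$, the inequalities $|\nabla W|\le C\sqrt\varepsilon$ and $|\Delta W|\le C\varepsilon$ hold with $\pi$-probability at least $1/2$. By (F2), the means of these two functions obey bounds of the same orders, and $|\nabla W|$ has bounded variance. Hence
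$$2q\tau=(E_\pi|\nabla W|)^2-E_\pi\Delta W+O(1),$$
and $|\tau|\le C\delta$. A further application of (F2) gives
$$\pi\big(|Q-2q\tau|>\vartheta\varepsilon/2\big)\le4e^{-c\vartheta^2\varepsilon}.\tag{B.4}$$

*Step 3: transfer to general $l$.* Let $\rho$ be an independent copy of $|G|$, and put $w'=\rho w/|w|$. Then $w'$ is standard normal. By Chebyshev's inequality, $|\rho-\sqrt q|\le2$ with probability at least $1/2$. If this event and $\mathcal G$ both occur, then $w'=\lambda w$ with $|\lambda-1|\le C\sqrt\delta$.

For $1/2\le\lambda\le2$ we have $\Phi(\lambda w)\le4\Phi(w)$. By (A.1) and (A.2), the derivatives in $\lambda$ of
$$\lambda^{-3}V(\lambda w),\qquad(\nabla V)(\lambda w),\qquad\lambda^{-1}(\Delta V)(\lambda w)$$
are $O(\varepsilon)$, $O(\sqrt\varepsilon)$ and $O(\varepsilon)$ on $\mathcal G$. Therefore, on the two events,
$$|V(w')-V(w)|+|Q(w')-Q(w)|\le C\sqrt\delta\,\varepsilon.$$
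Since $\sqrt\delta\le\delta^{1/4}\vartheta^2$, (B.4) yields
$$E\big[F(w);\,\mathcal G,\ |Q(w)-2q\tau|>\vartheta\varepsilon\big]\le2e^{C\sqrt\delta\varepsilon}Z\,\pi\big(|Q-2q\tau|>\vartheta\varepsilon/2\big)\le CZe^{-c\vartheta^2\varepsilon}.\tag{B.5}$$

*Step 4: summation.* Combine (A.8), Lemma B.2, (B.3) and (B.5), using $|Q|\le C\varepsilon$ on $\mathcal G$. This gives
$$E|Z_{l-1}-(1-\tau^k)Z_l|\le C\delta^k\big\{(\vartheta+\sqrt{\varepsilon/l})EZ_l+e^{-c\vartheta^2\varepsilon}Z\big\}.$$

Put $Y_l=(1-\tau^k)^{l-q}Z_l/Z$, so that $Y_q=1$. Since $k\ge2$, we have $q|\tau|^k\le C\delta\varepsilon$. Also $\vartheta^2\varepsilon\ge\delta^{1/4}\varepsilon+\sqrt\varepsilon$. Hence $(1-\tau^k)^{l-1-q}e^{-c\vartheta^2\varepsilon}\le C\vartheta$, and
$$E|Y_{l-1}-Y_l|\le C\delta^k(\vartheta+\sqrt{\varepsilon/l})(1+E|Y_l-1|).$$

As $\sum_{l\le q}\sqrt{\varepsilon/l}\le2q\sqrt\delta\le2q\vartheta$, iteration gives $1+E|Y_0-1|\le\exp(C\vartheta q\delta^k)$. Finally, $(1-\tau^k)^{-q}=\exp\{q\tau^k+O(q\delta^{2k})\}$. This proves (3.2), and the last assertion follows by Markov's inequality. ∎

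## Appendix C: Calculations for specific models

### C.1. Proof of Proposition 3.1

In (a), $0\le b''\le1/4$ gives $\Sigma\preceq\nabla^2L\preceq(1+K_0/4)\Sigma$ everywhere. The three conditions follow.

In (b), let $|z|\le A\sqrt q$. Then $\sum_j(\alpha_j^Tz)^2\le K_0A^2p$, so at most $p/K_0$ items have $|\alpha_j^Tz|>K_0A$. On the other items, $b''(\eta_j)$ is bounded below. Thus $\nabla^2L(z)$ lies between two positive multiples of $(p/q)I$, with multipliers depending only on $K_0$ and $A$.

If $|\hat z|\le A\sqrt q$, this gives (C1) and (C2). It also places the ellipsoid of (C3), for any $K\ge1$, inside a ball $|z|\le A'\sqrt q$ with $A'=A'(K_0,A)$. Repeating the argument with $A'$ gives (C3).

Since $\nabla^2L\succeq I$, (F2) gives $E|z-\hat z|^2\le q$. Hence $E|\hat z|^2\le4q$, and Markov's inequality completes the proof. ∎

For loadings uniform on the sphere and small $q/p$, each fixed set $\mathcal S$ of at least $p/2$ items satisfies
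$$\frac p{4q}I\preceq\sum_{j\in\mathcal S}\alpha_j\alpha_j^T\preceq\frac{2p}qI$$
with probability at least $1-2e^{-cp}$ [21, Theorem 4.6.1]. For large $K_0$, a union bound covers all the sets required in (b).

### C.2. Proof of Proposition 4.1

*The Cholesky coordinates.* Here $\varepsilon\asymp d/m$ and $\delta\asymp1/m$. Write $v=b''$, $\hat\eta_i=\hat z_0+\hat z_i$ and $A=1+2m$. Put
$$H_i=A+mv(\hat\eta_i),\qquad H_0=1+2md+\sum_{i=1}^d\frac{Amv(\hat\eta_i)}{H_i},\qquad\sigma_i=\frac A{\sqrt{H_iH_0}}.$$
Completing squares in the quadratic form of $\Psi^{-1}$ shows that
$$(Tw)_0=\frac{w_0}{\sqrt{H_0}},\qquad (Tw)_0+(Tw)_i=\frac{w_i+\sigma_iw_0}{\sqrt{H_i}}.$$
Note that $\sigma_i^2\le2/d$. We obtain $V(w)=\sum_iP_i(w_i+\sigma_iw_0)$, where $P_i(t)=mr_i(t/\sqrt{H_i})$ and $r_i$ is the remainder common to the binary items of group $i$.

These functions satisfy $|P_i(t)|\le t^2/16$ and
$$P_i(t)=\frac{\rho_{3i}}6t^3+\frac{\rho_{4i}}{24}t^4+O(m^{-3/2}|t|^5),\qquad \rho_{3i}=\frac{mv'(\hat\eta_i)}{H_i^{3/2}},\quad\rho_{4i}=\frac{mv''(\hat\eta_i)}{H_i^2}.$$
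All error terms up to (C.3) are uniform in $y$.

*Integration over the group factors.* Let $Y$ be $N$ or $X_1$, so that $EY^2=1$. For $|s|\le2$ and $a\in\{0,2\}$, expanding the exponential to second order gives
$$E\big[Y^ae^{-P_i(Y+s)}\big]=E\Big[Y^a\Big(1-\frac{\rho_{3i}s}2Y^2-\frac{\rho_{4i}}{24}Y^4+\frac{\rho_{3i}^2}{72}Y^6\Big)\Big]+O\Big(\frac{m^{-1}+s^2}{\sqrt m}\Big).\tag{C.1}$$
The bound $|P_i(t)|\le t^2/16$ makes the remainder integrable.

Define
$$\mu=\tfrac12\sum_i\rho_{3i}\sigma_i=O(\sqrt\varepsilon),\qquad\Theta(Y)=\sum_i\Big(\frac{\rho_{3i}^2}{72}EY^6-\frac{\rho_{4i}}{24}EY^4\Big).$$
For independent copies $Y_i$ of $Y$ and $|w_0|\le\sqrt d$, (C.1) gives
$$\log Ee^{-V(w_0,Y_1,\dots,Y_d)}=-\mu w_0+\Theta(Y)+O\{m^{-1/2}(\varepsilon+w_0^2)\}.$$

*Integration over the general factor.* On the grid, $w_0$ is bounded. Since $\varepsilon\to\infty$, it follows that $\log(\tilde f_I/f_{\rm Lap})=\Theta(X_1)+o(\varepsilon)$.

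For the exact integral, $I+\nabla^2V\succeq\frac45I$ everywhere. Marginals of log-concave functions are log-concave [18], so
$$\ell_0(w_0)=w_0^2/2-\log Ee^{-V(w_0,N_1,\dots,N_d)}$$
satisfies $\ell_0''\ge4/5$. Uniformly on $|w_0+\mu|\le\sqrt\varepsilon$,
$$\ell_0(w_0)=\tfrac12(w_0+\mu)^2-\tfrac12\mu^2-\Theta(N)+o(\varepsilon).$$
By convexity, its minimizer is $-\mu+o(\sqrt\varepsilon)$.

Bound $\int e^{-\ell_0}$ above by strong convexity, and below by integrating over a unit interval around $-\mu$. This gives $\log(f/f_{\rm Lap})=\mu^2/2+\Theta(N)+o(\varepsilon)$. Hence
$$\log(\tilde f_I/f)=-\tfrac12\mu^2+\Theta(X_1)-\Theta(N)+o(\varepsilon).\tag{C.2}$$

*The value of $\tau$.* Under the posterior, (F2) gives $E(w_0+\mu)^2=o(\varepsilon)$, $P(|w_0|>\sqrt d)\le2e^{-cd}$ and $E|w|^4\le Cq^2$. For $|w_0|\le\sqrt d$, (C.1) gives
$$\sum_{i=1}^d\{E(w_i^2\mid w_0)-1\}=-2\mu w_0+\sum_i\big(\tfrac54\rho_{3i}^2-\tfrac12\rho_{4i}\big)+O\{m^{-1/2}(\varepsilon+w_0^2)\}.$$
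The event $|w_0|>\sqrt d$ contributes $o(1)$, by Cauchy–Schwarz. Taking expectations and adding $Ew_0^2-1$, we obtain
$$2q\tau=3\mu^2+\sum_i\big(\tfrac54\rho_{3i}^2-\tfrac12\rho_{4i}\big)+o(\varepsilon).\tag{C.3}$$

*Limits under the model.* The integration by parts identity in (F2) gives
$$mE\sum_i(\hat\eta_i-z_0-z_i)^2\le E(z-\hat z)^T\Sigma(z-\hat z)\le q.$$
For bounded Lipschitz $\phi$, it follows that $d^{-1}\sum_i\phi(\hat\eta_i)=\langle\phi\rangle+o_P(1)$, where $\langle\phi\rangle=E[\phi(z_0+N)\mid z_0]$.

Put $u=1/(2+v)$ and
$$\Lambda_0=\frac{\langle v'u^2\rangle^2}{2+2\langle vu\rangle},\qquad\Lambda_3=\langle (v')^2u^3\rangle,\qquad\Lambda_4=\langle v''u^2\rangle.$$
After multiplication by $m/d$, the quantities $\mu^2$, $\sum_i\rho_{3i}^2$ and $\sum_i\rho_{4i}$ equal $\Lambda_0$, $\Lambda_3$ and $\Lambda_4$, up to $o_P(1)$. Thus (C.2) gives the expansion in (a), and (C.3) gives $m\tau=c_*(z_0)+o_P(1)$, where
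$$c_k=\frac{\Lambda_0}2+\frac{15-EX_1^6}{72}\Lambda_3-\frac{3-EX_1^4}{24}\Lambda_4,\qquad c_*=\frac32\Lambda_0+\frac58\Lambda_3-\frac14\Lambda_4.\tag{C.4}$$

*The constants do not vanish.* The pair $(EX_1^4,EX_1^6)$ equals $(1,1)$ for $k=2$, $(3,9)$ for $k=3$, and $(3,15)$ for $k\ge4$. The function $v'u^2$ is odd, and negative on $(0,\infty)$. So $\Lambda_0>0$ for $z_0\ne0$, which settles the claims about $c_k$ for $k\ge3$.

Since $(v'u^2)'=v''u^2-2(v')^2u^3$, Gaussian integration by parts at $z_0=0$ gives
$$\Lambda_4-2\Lambda_3=E[N\,v'(N)u(N)^2]<0.$$
Therefore $c_2(0)>\Lambda_3/36>0$ and $c_*(0)>\Lambda_3/8>0$. Gaussian convolutions of bounded functions are real analytic. Hence $c_2$ and $c_*$ are real analytic and nonzero almost everywhere. This proves (a).

Part (b) follows from Proposition 3.4 and the expansion of $\tau$. Sufficiency in (c) is Proposition 3.3.

For necessity, suppose that $q\delta^k$ is bounded away from zero along a subsequence. Since $c_*$ is positive near zero, the event $\tau\ge c\delta$ has probability bounded away from zero, for some $c>0$. On this event, (3.2) gives
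$$E_U(\tilde f_U/f)\le\exp(-q\tau^k+C\vartheta q\delta^k)\le1-c'$$
eventually along the subsequence, for some $c'>0$. By Markov's inequality, $\tilde f_U/f$ cannot tend to one in probability. ∎

## References

[1] Bianconcini, S. (2014). Asymptotic properties of adaptive maximum likelihood estimators in latent variable models. *Bernoulli* **20** 1507–1531.

[2] Bilodeau, B., Stringer, A. and Tang, Y. (2024). Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. *J. Amer. Statist. Assoc.* **119** 690–700.

[3] Bilodeau, B., Stringer, A. and Tang, Y. (2026). Asymptotics of numerical integration for two-level mixed models. *Bernoulli* **32** 2594–2618.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities using the entropy method. *Ann. Probab.* **31** 1583–1614.

[5] Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 215–222.

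[6] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

[7] Genz, A. and Monahan, J. (1998). Stochastic integration rules for infinite regions. *SIAM J. Sci. Comput.* **19** 426–439.

[8] Jäckel, P. (2005). A note on multivariate Gauss–Hermite quadrature. Technical note.

[9] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

[10] Jin, S. and Andersson, B. (2020). A note on the accuracy of adaptive Gauss–Hermite quadrature. *Biometrika* **107** 737–744.

[11] Katsevich, Anya (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

[12] Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[13] Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* **56** 403–419.

[14] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Amer. Math. Soc.

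[15] Liu, Q. and Pierce, D.A. (1994). A note on Gauss–Hermite quadrature. *Biometrika* **81** 624–629.

[16] Moustaki, I. and Knott, M. (2000). Generalized latent trait models. *Psychometrika* **65** 391–411.

[17] Naylor, J.C. and Smith, A.F.M. (1982). Applications of a method for the efficient computation of posterior distributions. *J. R. Stat. Soc. Ser. C* **31** 214–225.

[18] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[19] Schilling, S. and Bock, R.D. (2005). High-dimensional maximum marginal likelihood item factor analysis by adaptive quadrature. *Psychometrika* **70** 533–555.

[20] Shun, Z. and McCullagh, P. (1995). Laplace approximation of high-dimensional integrals. *J. R. Stat. Soc. Ser. B* **57** 749–760.

[21] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.
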